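\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\KL}{\mathrm{KL}(\QQ\|\PP)}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\vol}{\operatorname{vol}}

\title{PAC-Bayes Bounds for Pairwise Learning with Adaptive Sampling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
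Zhou, Lei and Kab\'an (2025) stated PAC-Bayes generalization bounds for pairwise stochastic gradient descent (SGD) and descent ascent (SGDA) that hold for all data-dependent sampling schemes at once. We give a short, self-contained proof of these theorems, with explicit constants and without their factor $\log^2 n$. A ghost sample turns the pairwise generalization gap into a single signed sum. A volume count then bounds its exponential moment in terms of the stability averaged over the positions of the sample. For SGD and SGDA this average obeys the same bound for every index sequence, so the sampling needs no probabilistic analysis. The original proof goes through a general lemma on sub-exponentially stable algorithms. We show that this lemma is false as printed, and we obtain two corrected forms of it from the same estimate.
\end{abstract}

\section{Introduction}

Ranking, metric learning and AUC maximization all score a model on pairs of examples. A sample of size $n$ has $n(n-1)$ ordered pairs, so such models are usually trained one pair at a time, by SGD or, for minimax objectives, by SGDA. It can pay to choose the pairs according to the data, as in importance sampling \citep{zhao2015}. A generalization analysis then meets two obstacles: pairs that share an example are dependent, and the sequence of indices depends on the sample.

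\citet{zlk2025}, henceforth ZLK, address both by combining algorithmic stability with PAC-Bayes. Their main theorems (Theorems 4.3 and 4.6 there) state that, with probability at least $1-\delta$, every distribution $\QQ$ on index sequences $\phi$ satisfies
\begin{equation}\label{eq:target}
\E_{\phi\sim\QQ}[G(S,\phi)]\lesssim\Big(\KL+\log\frac1\delta\Big)\max\Big\{\beta,\frac{M}{\sqrt n}\Big\}.
\end{equation}
Here $G$ is the generalization gap, $M$ bounds the loss, $\PP$ is uniform sampling, $\beta$ is given in Table~\ref{tab}, and $\lesssim$ hides a universal constant. Their proof imports a moment inequality for pairwise sums, converts it to an exponential bound, and removes the index sequences on which the algorithm is unstable.

We prove \eqref{eq:target} from three observations. First, the difference between the empirical risks on a ghost sample and on the training sample is the odd part of a quadratic polynomial in random signs. It is therefore linear, and the pairs disappear. Second, the exponential moment of the resulting sum is at most the total volume of $2^n$ boxes in the unit cube. Their overlap is controlled by the \emph{average} of the stabilities of the $n$ positions. Third, $T$ steps use at most $2T$ examples, counted with multiplicity. This bounds the average for every index sequence, so no sequence has to be removed.

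The contributions are the following.
\begin{itemize}
\item We prove the SGD and SGDA theorems of ZLK, in the smooth and non-smooth cases, for any prior and with the smaller terms in Table~\ref{tab}. No concentration or stability theorem is imported.
\item We show that the general lemma from which ZLK derive their theorems is false as printed, because its proof drops a remainder that need not be small. We prove the inequality with the remainder, and also a version that involves only the KL divergence. Neither is needed for the main theorems.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones and credits its ingredients. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the results. The proofs follow the conclusions.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|l|}\hline
Algo. & Asm. & $\beta$ in ZLK & $\beta$ here & Result\\\hline
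SGD & L,C & $L^2\eta\big(\sqrt T+\frac Tn+\sqrt{T/n}\big)\log^2n$ & $L^2\eta\big(\sqrt T+\frac Tn\big)$ & Thm.~\ref{thm:sgd} 1)\\
SGD & L,S,C & $L^2\eta\big(\frac Tn+1+\sqrt{T/n}\big)\log^2n$ & $L^2\eta\frac Tn$ & Thm.~\ref{thm:sgd} 2)\\\hline
SGDA & L,C & $L^2\eta\big(\sqrt T+\frac Tn\big)\log^2n$ & $L^2\eta\big(\sqrt T+\frac Tn\big)$ & Thm.~\ref{thm:sgda} 1)\\
SGDA & L,S,C & $L^2\eta e^{\alpha^2\eta^2T}\big(\frac Tn+1+\sqrt{T/n}\big)\log^2n$ & $L^2\eta e^{\alpha^2\eta^2T/2}\frac Tn$ & Thm.~\ref{thm:sgda} 2)\\\hline
\end{tabular}
\caption{The term $\beta$ in \eqref{eq:target}, up to constants, after $T$ steps of size $\eta$. The loss is $L$-Lipschitz (L), $\alpha$-smooth (S), and convex or convex-concave (C). Remark~\ref{rem:compare} explains how we read the printed statements of ZLK.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Generalization through Algorithmic Stability}.
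Uniform stability is due to \citet{be2002}. Nearly optimal tail bounds were proved by \citet{fv2019}, and then by \citet{bkz2020} through a dyadic decomposition. \citet{lei2020} extended the latter result to pairwise losses, and theirs is the moment inequality that ZLK use. \citet{fan2024} gave each position of the sample its own stability constant and obtained bounds in terms of the root mean square of these constants. \citet{nn2026b} removed a factor $\log n$ from those bounds by weak-type interpolation. We need the arithmetic mean instead. If SGD uses the same pair at every step, the root mean square of the usage counts exceeds their mean by a factor $\sqrt{n/2}$.

\textbf{The Closest Argument}.
\citet{nn2026a} removed the factor $\log n$ from the bound of \citet{bkz2020}. Their Lemma~3 interprets the expectation of a product as the expected number of fixed points of a random threshold map on the discrete cube. That idea is theirs, and our boxes are the events that a given point is fixed. Around this count, their proof uses a reduction to centered summands, a second centering, a square-function estimate based on the Poincar\'e and McDiarmid inequalities, and a bound on a centering defect caused by symmetrization. Substituting their theorem into the proof of ZLK would still require the pairwise decomposition, the passage from moments to exponential moments, a Chernoff bound and a truncation. It would also leave the remainder discussed in Section~\ref{sec:subexp}.

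All of these steps are avoided here, through three changes. We symmetrize the gap itself, which disposes of the pairs and of all centering. We use logistic thresholds, so that the volumes bound the exponential moment directly. Finally, we bound the overlaps by the ballot theorem instead of a second factorial moment, which is what produces the arithmetic mean. The first change relies on the bounded loss that ZLK assume. The moment inequality of \citet{nn2026a} needs only bounded conditional means, and we do not reprove it.

\textbf{Generalization through PAC-Bayes}.
The change of measure that we use is the standard step of PAC-Bayes theory \citep{mcallester1999}. \citet{london2017} placed the prior on the indices drawn by SGD. \citet{zlk2023} introduced sub-exponential stability in that setting, for pointwise losses.

\textbf{Other Ingredients}.
The ghost sample goes back to \citet{vc1971}. Selecting the training set from it by random signs is also the starting point of \citet{sz2020}, and is used by \citet{nn2026a}. Lemma~\ref{lem:ballot} is a classical ballot theorem \citep{daniels1945,takacs1967}, and we include the usual inductive proof. The one-step estimates for SGD and SGDA are those of \citet{hardt2016}, \citet{bassily2020}, \citet{farnia2021} and \citet{lei2021}. \citet{nikolakakis2023} averaged over positions to obtain bounds in expectation for arbitrary data-independent schedules.

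\section{Preliminaries}\label{sec:pre}

\subsection{Pairwise Learning}
Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn i.i.d.\ from a distribution $\mathcal D$ on $\mathcal Z$, and write $[n]=\{1,\dots,n\}$. An algorithm maps $S$ and a hyperparameter $\phi\in\Phi$ to a model $A(S;\phi)$. For a pairwise loss $\ell$, not necessarily symmetric, put
\[
R(\bw)=\E_{(z,\tilde z)\sim\mathcal D^2}[\ell(\bw;z,\tilde z)],\qquad
R_S(\bw)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\bw;z_i,z_j).
\]
The generalization gap is $G(S,\phi)=R(A(S;\phi))-R_S(A(S;\phi))$. Throughout, all maps are measurable, $M>0$, and $0\le\ell\le M$ at every output of $A$.

\subsection{The PAC-Bayesian Setting}
A prior $\PP$ is a distribution on $\Phi$ that does not depend on $S$. A posterior is any distribution $\QQ\ll\PP$, and it may depend on $S$. We write $\KL=\E_\QQ[\log(d\QQ/d\PP)]$. For SGD and SGDA, $\Phi=([n]\times[n])^T$, and $\phi=((i_t,j_t))_{t\le T}$ lists the pairs used in the $T$ steps. For a given $S$, any adaptive sampling scheme defines a distribution on $\Phi$.

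\subsection{Algorithmic Stability}
\begin{definition}[Stability by position]
For $k\in[n]$, let
\[
\beta_{\phi,k}=\sup\big|\ell(A(S;\phi);z,\tilde z)-\ell(A(S';\phi);z,\tilde z)\big|,
\]
where the supremum is over all $z,\tilde z$ and all $S,S'$ that agree outside position $k$. The \emph{mean stability} is $\bar\beta_\phi=\frac1n\sum_k\beta_{\phi,k}$. The algorithm is \emph{$\beta_\phi$-uniformly stable} if $\max_k\beta_{\phi,k}\le\beta_\phi$, in which case $\bar\beta_\phi\le\beta_\phi$.
\end{definition}

\section{Main Results}\label{sec:main}

We begin with a result for general algorithms, and then bound the mean stability of SGD and SGDA.

\begin{lemma}[Generalization from mean stability]\label{lem:main}\leavevmode
\begin{itemize}
\item[1)] For every $\phi$ and every real $\lambda$ with $8|\lambda|\bar\beta_\phi<1$,
\[
\E_S\big[e^{\lambda G(S,\phi)}\big]\le\frac{\exp(2\lambda^2M^2/n)}{1-8|\lambda|\bar\beta_\phi}.
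\]
\item[2)] Suppose that $\bar\beta_\phi\le\beta$ for all $\phi$. For any prior $\PP$ and any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, all posteriors $\QQ$ satisfy
\[
\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{16\beta,\frac{2M}{\sqrt n}\Big\}.
\]
\end{itemize}
\end{lemma}

In both applications the initial point and the step size $\eta>0$ are fixed, and the output is the iterate with any fixed index $t\le T+1$. The assumptions hold for all $z,\tilde z$, on open convex parameter sets that contain the iterates, for example the whole space. Norms are Euclidean.

\subsection{Stability and Generalization of SGD}
Pairwise SGD performs the updates $\bw_{t+1}=\bw_t-\eta\nabla\ell(\bw_t;z_{i_t},z_{j_t})$. At points of non-differentiability, $\nabla\ell$ is a fixed choice of subgradient.

\begin{assumption}[Lipschitz and convex]\label{as:lc}
The function $\ell(\cdot\,;z,\tilde z)$ is convex and $L$-Lipschitz.
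\end{assumption}
\begin{assumption}[Smooth]\label{as:s}
The gradient $\nabla\ell(\cdot\,;z,\tilde z)$ is $\alpha$-Lipschitz.
\end{assumption}

\begin{lemma}[Mean stability of pairwise SGD]\label{lem:sgd}
Under Assumption~\ref{as:lc}, the following hold for every index sequence $\phi$.
\begin{itemize}
\item[1)] $\bar\beta_\phi\le2L^2\eta(\sqrt T+2T/n)$.
\item[2)] If Assumption~\ref{as:s} also holds and $\eta\alpha\le2$, then $\bar\beta_\phi\le4L^2\eta T/n$.
\end{itemize}
\end{lemma}

\begin{theorem}[Generalization of pairwise SGD]\label{thm:sgd}
Let Assumption~\ref{as:lc} hold, let $\PP$ be any prior, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, all posteriors $\QQ$ satisfy the following.
\begin{itemize}
\item[1)] Without any smoothness,
\[
\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{32L^2\eta\Big(\sqrt T+\frac{2T}n\Big),\frac{2M}{\sqrt n}\Big\}.
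\]
\item[2)] If Assumption~\ref{as:s} also holds and $\eta\alpha\le2$, then
\[
\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{\frac{64L^2\eta T}n,\frac{2M}{\sqrt n}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
With $\PP$ uniform, Theorems~\ref{thm:sgd} and~\ref{thm:sgda} imply the theorems of ZLK with the same numbers. Their printed statements need two adjustments. First, we read the misprints $L\eta$, $\hat\alpha$ and $\exp(\alpha^2t\eta^2)$ as $L^2\eta$, $\alpha$ and $\exp(\alpha^2T\eta^2)$, in agreement with their stability lemmas. Second, their factor $\log(1/\delta)$ requires $\delta$ to be bounded away from $1$. For $\delta\le1/2$ we have $\log(4/\delta)\le3\log(1/\delta)$, and their general lemma assumes $\delta<1/n$.\footnote{Some restriction is necessary. At $\QQ=\PP$, the right side of \eqref{eq:target} tends to $0$ as $\delta\to1$. But if $\mathcal D$ is uniform on $[2n]$ and $\ell(\bw;z,\tilde z)=1-w_z$, then one SGD step of size $1$ from the origin gives $G\ge1/(2n)$ for all $S$ and $\phi$.}
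\end{remark}

\subsection{Stability and Generalization of SGDA}
The model is now a pair $\bu=(\bw,\bv)$, and $R$, $R_S$ and $G$ are defined as before from the loss $\ell(\bw,\bv;z,\tilde z)$. Pairwise SGDA performs the updates
\[
\bw_{t+1}=\bw_t-\eta\nabla_\bw\ell(\bw_t,\bv_t;z_{i_t},z_{j_t}),\qquad
\bv_{t+1}=\bv_t+\eta\nabla_\bv\ell(\bw_t,\bv_t;z_{i_t},z_{j_t}).
\]

\begin{assumption}[Lipschitz and convex-concave]\label{as:lcc}
The loss is convex in $\bw$ and concave in $\bv$, with $\|\nabla_\bw\ell\|\le L$ and $\|\nabla_\bv\ell\|\le L$.
\end{assumption}
\begin{assumption}[Smooth]\label{as:ss}
The map $(\bw,\bv)\mapsto(\nabla_\bw\ell,\nabla_\bv\ell)$ is $\alpha$-Lipschitz.
\end{assumption}

\begin{lemma}[Mean stability of pairwise SGDA]\label{lem:sgda}
Under Assumption~\ref{as:lcc}, the following hold for every index sequence $\phi$.
\begin{itemize}
\item[1)] $\bar\beta_\phi\le4L^2\eta(\sqrt T+2T/n)$.
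\item[2)] If Assumption~\ref{as:ss} also holds, then $\bar\beta_\phi\le8L^2\eta e^{\alpha^2\eta^2T/2}\,T/n$.
\end{itemize}
\end{lemma}

\begin{theorem}[Generalization of pairwise SGDA]\label{thm:sgda}
Let Assumption~\ref{as:lcc} hold, let $\PP$ be any prior, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, all posteriors $\QQ$ satisfy the following.
\begin{itemize}
\item[1)] Without any smoothness,
\[
\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{64L^2\eta\Big(\sqrt T+\frac{2T}n\Big),\frac{2M}{\sqrt n}\Big\}.
\]
\item[2)] If Assumption~\ref{as:ss} also holds, then
\[
\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{128L^2\eta e^{\alpha^2\eta^2T/2}\frac Tn,\frac{2M}{\sqrt n}\Big\}.
\]
\end{itemize}
\end{theorem}

ZLK take $T=\Theta(n^2)$ and $\eta=\Theta(T^{-3/4})$ in the non-smooth cases, and $T=\Theta(n)$ and $\eta=\Theta(T^{-1/2})$ in the smooth cases. With these choices, all four maxima above are $O(1/\sqrt n)$, with no logarithmic factor.

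\subsection{Generalization under Sub-exponential Stability}\label{sec:subexp}
The results above do not use this subsection. It concerns the intermediate statement of ZLK, which has the following hypothesis.

\begin{assumption}[Sub-exponential stability]\label{as:subexp}
The algorithm is $\beta_\phi$-uniformly stable, and there are $c_1,c_2>0$ such that $\PP\{\beta_\phi>c_1+c_2\log(1/\delta')\}\le\delta'$ for all $\delta'\in(0,1/n]$.
\end{assumption}

The general lemma of ZLK (Lemma 4.1 there) asserts that, for $\delta<1/n$, this assumption gives \eqref{eq:target} with $\beta=c_1\log n+c_2\log^2n$, for all $\QQ$. Their argument reaches this bound plus the remainder
\[
r(\QQ)=Mn^{-5/6}\big(\E_\PP[(d\QQ/d\PP)^6]\big)^{1/6},
\]
and then discards $r(\QQ)$. However, $r(\QQ)=M(|\Phi|/n)^{5/6}$ when $\PP$ is uniform and $\QQ$ is a point mass. Part 1) below recovers what their argument establishes, with one logarithm fewer.

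\begin{proposition}\label{prop:subexp}
Let Assumption~\ref{as:subexp} hold, let $\delta\in(0,1)$, and put $\beta=c_1+c_2\log n$. Each of the following holds with probability at least $1-\delta$, for all posteriors $\QQ$.
\begin{itemize}
\item[1)] $\displaystyle\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac4\delta\Big)\max\Big\{16\beta,\frac{2M}{\sqrt n}\Big\}+r(\QQ)$.
\item[2)] $\displaystyle\E_{\QQ}[G(S,\phi)]\le\Big(\KL+\log\frac5\delta\Big)\max\Big\{16\beta+4\sqrt{c_2M},\frac{2M}{\sqrt n}\Big\}$.
\end{itemize}
\end{proposition}

By part 2), the printed lemma is correct when $c_2\lesssim M/n$. It is false in general.

\begin{proposition}\label{prop:false}
For each $n$ there is a learning problem with $M=1$, a uniform prior on a finite set, and an algorithm satisfying Assumption~\ref{as:subexp}, with the following property. For every $S$ there is a posterior $\QQ$ with $\E_\QQ[G(S,\phi)]\ge1/2$ and, for $\delta=n^{-2}$,
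\[
\Big(\KL+\log\frac1\delta\Big)\max\Big\{c_1\log n+c_2\log^2n,\frac M{\sqrt n}\Big\}\lesssim\frac{\log^2n}{n^{1/4}}.
\]
\end{proposition}

\section*{Conclusions}
The PAC-Bayes bounds for pairwise SGD and SGDA follow from one exponential moment estimate and a count of how often each example is used. Because the estimate depends on the mean stability, it applies to every index sequence, and the prior enters only through the KL divergence. A sub-exponential tail for the uniform stability is not enough, by itself, to give a bound of the same form.

\appendix
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
\section*{Appendix: Proof}

For weights $b_1,\dots,b_n\ge0$ and $D\subseteq[n]$, write $b(D)=\sum_{k\in D}b_k$ and $B=b([n])$.

\begin{lemma}[Ballot theorem]\label{lem:ballot}
Let $V_1,\dots,V_n$ be independent and uniform on $[0,1]$. The probability that some nonempty $D\subseteq[n]$ satisfies $\max_{i\in D}V_i<b(D)$ is at most $B$.
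\end{lemma}

\begin{proof}
We use induction on $n$. The cases $n=0$, $B=0$ and $B\ge1$ are trivial. Otherwise, any such $D$ lies in $J=\{i:V_i<B\}$. Given $J$, the variables $V_i/B$, $i\in J$, are independent and uniform on $[0,1]$. So the conditional probability of the event is at most $b(J)/B$. This is the induction hypothesis with weights $b_i/B$ if $J\ne[n]$, and it is trivial if $J=[n]$. Each $i$ lies in $J$ with probability $B$, so $\E[b(J)/B]=B$.
\end{proof}

The next lemma extends the usual exponential bound for a sum of random signs to coefficients that depend on the signs. Its proof adapts the fixed-point count of \citet{nn2026a}.

\begin{lemma}\label{lem:cube}
Let $a:\{\pm1\}^n\to\mathbb R^n$. Suppose that flipping $x_k$ changes every coordinate of $a(x)$ by at most $b_k/2$, and that $B<1$. Then, for $x$ uniform on $\{\pm1\}^n$,
\[
\E_x\exp\Big(\langle x,a(x)\rangle-\tfrac12\|a(x)\|^2\Big)\le\frac1{1-B}.
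\]
\end{lemma}

\begin{proof}
Let $\sigma(t)=e^t/(2\cosh t)$. Then $\sigma(t)+\sigma(-t)=1$, and $\log\sigma$ is $2$-Lipschitz because its derivative is $1-\tanh t$. Cut $[0,1]$ at the point $\sigma(a_i(x))$, and discard that point. Let $I_i(x)$ be the left piece if $x_i=1$ and the right piece if $x_i=-1$. Its length is $\sigma(x_ia_i(x))$. Since $\cosh t\le e^{t^2/2}$, the box $K_x=\prod_iI_i(x)\subseteq[0,1]^n$ satisfies
\[
\vol(K_x)=\prod_{i=1}^n\frac{e^{x_ia_i(x)}}{2\cosh a_i(x)}\ge2^{-n}\exp\Big(\langle x,a(x)\rangle-\tfrac12\|a(x)\|^2\Big).
\]
It therefore suffices to show that $(1-B)\sum_x\vol(K_x)\le1$.

Fix $x$ and draw $U$ uniformly from $K_x$. The relative distances to the cuts,
\[
V_i=\frac{|U_i-\sigma(a_i(x))|}{\sigma(x_ia_i(x))},
\]
are independent and uniform on $[0,1]$. Suppose that $U$ also lies in $K_y$ for some $y\ne x$, and let $D=\{i:y_i\ne x_i\}$. For $i\in D$, the intervals $I_i(x)$ and $I_i(y)$ start from opposite ends of $[0,1]$. Their intersection, which contains $U_i$, is thus the open interval between the two cuts, and it has length $\sigma(x_ia_i(x))-\sigma(x_ia_i(y))$. Hence, for all $i\in D$,
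\[
V_i<1-\frac{\sigma(x_ia_i(y))}{\sigma(x_ia_i(x))}\le1-e^{-2|a_i(x)-a_i(y)|}\le2|a_i(x)-a_i(y)|\le b(D).
\]
By Lemma~\ref{lem:ballot}, such a $y$ exists with probability at most $B$. So at least a fraction $1-B$ of each box lies in no other box. These parts are disjoint subsets of $[0,1]^n$, and their volumes sum to at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}, 1)]
Fix $\phi$ and write $A(S)=A(S;\phi)$. Draw $2n$ independent points $z_i^{s}$, $i\in[n]$, $s=\pm1$, from $\mathcal D$. For $x\in\{\pm1\}^n$ let $S_x=(z_1^{x_1},\dots,z_n^{x_n})$. For each $x$, the samples $S_x$ and $S_{-x}$ are independent copies of $S$, so $R_{S_{-x}}(A(S_x))$ has conditional mean $R(A(S_x))$ given $S_x$. Jensen's inequality, averaged over a uniform $x$, gives
\begin{equation}\label{eq:ghost}
\E_S\big[e^{\lambda G(S,\phi)}\big]\le\E\,\E_x\exp\Big(\lambda\big[R_{S_{-x}}(A(S_x))-R_{S_x}(A(S_x))\big]\Big).
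\end{equation}

Now fix the $2n$ points. For a fixed model $\bw$, each term of $R_{S_y}(\bw)$ depends on two of the signs $y_i$. So $y\mapsto R_{S_y}(\bw)$ is a multilinear polynomial of degree at most two, and its odd part is linear:
\begin{equation}\label{eq:linear}
R_{S_{-y}}(\bw)-R_{S_y}(\bw)=\langle y,h(\bw)\rangle\qquad\text{for all }y\in\{\pm1\}^n,
\end{equation}
where
\[
h_i(\bw)=\E_y[R_{S_y}(\bw)\mid y_i=-1]-\E_y[R_{S_y}(\bw)\mid y_i=1].
\]
The sign $y_i$ enters $2(n-1)$ of the $n(n-1)$ terms. Thus $h_i(\bw)$ is $2/n$ times an average of differences $\ell(\bw;z,\tilde z)-\ell(\bw;z',\tilde z')$, at points that do not depend on $\bw$.

Put $a(x)=\lambda h(A(S_x))$. The description of $h_i$ shows that $|a_i(x)|\le2|\lambda|M/n$, so $\frac12\|a(x)\|^2\le2\lambda^2M^2/n$. It also shows that flipping $x_k$, which replaces the $k$-th point of $S_x$, changes $a_i(x)$ by at most $4|\lambda|\beta_{\phi,k}/n$. By \eqref{eq:linear} with $y=x$ and $\bw=A(S_x)$, the exponent in \eqref{eq:ghost} is $\langle x,a(x)\rangle$. Lemma~\ref{lem:cube}, with $b_k=8|\lambda|\beta_{\phi,k}/n$ and $B=8|\lambda|\bar\beta_\phi$, gives the claim.
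\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}, 2)]
Part 1) with $\lambda=1/\epsilon$ shows that
\begin{equation}\label{eq:four}
\E_S\big[e^{G(S,\phi)/\epsilon}\big]\le2\sqrt e<4\qquad\text{whenever }\epsilon\ge\max\{16\bar\beta_\phi,\,2M/\sqrt n\}.
\end{equation}
Let $H(S,\phi)$ be bounded. With probability at least $1-\delta$ over $S$, all posteriors $\QQ$ satisfy
\begin{equation}\label{eq:change}
\E_\QQ[H]-\KL=\E_\QQ\Big[\log\frac{e^H}{d\QQ/d\PP}\Big]\le\log\E_\PP[e^H]\le\log\frac{\E_\PP\E_S[e^H]}{\delta}.
\end{equation}
The first inequality is Jensen's. The second is Markov's, and it does not involve $\QQ$. Take $H=G/\epsilon$ with $\epsilon=\max\{16\beta,2M/\sqrt n\}$, and apply \eqref{eq:four}.
\end{proof}

\section*{Proofs on Applications}

Both algorithms have the form $\bu_{t+1}=\bu_t-\eta F(\bu_t;z_{i_t},z_{j_t})$. For SGD, let $\bu=\bw$, $F=\nabla\ell$ and $\Gamma=L$. For SGDA, let $F=(\nabla_\bw\ell,-\nabla_\bv\ell)$ and $\Gamma=\sqrt2L$. In both cases $\|F\|\le\Gamma$, the loss is $\Gamma$-Lipschitz, and $F$ is monotone:
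\[
\langle F(\bu)-F(\bu'),\bu-\bu'\rangle\ge0.
\]
Indeed, $\langle F(\bu),\bu-\bu'\rangle$ is at least $\ell(\bw)-\ell(\bw')$ for SGD and at least $\ell(\bw,\bv')-\ell(\bw',\bv)$ for SGDA. Exchanging $\bu$ with $\bu'$ and adding gives monotonicity.

Fix $\phi$, and let $N_k$ be the number of steps $t$ with $k\in\{i_t,j_t\}$. Then
\begin{equation}\label{eq:count}
\frac1n\sum_{k=1}^nN_k\le\frac{2T}n.
\end{equation}
Run the algorithm on two samples that agree outside position $k$. Let $\Delta_t=\|\bu_t-\bu_t'\|$ be the distance between the two runs, so that $\Delta_1=0$. A step that uses $k$ gives $\Delta_{t+1}\le\Delta_t+2\Gamma\eta$. At any other step the two runs use the same map $F$, and monotonicity gives
\begin{equation}\label{eq:step}
\Delta_{t+1}^2\le\Delta_t^2+\eta^2\|F(\bu_t)-F(\bu_t')\|^2.
\end{equation}

\subsection*{Non-smooth Losses}
\begin{proof}[Proof of Lemmas~\ref{lem:sgd}, 1) and~\ref{lem:sgda}, 1)]
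We show by induction that $\Delta_{t+1}\le2\Gamma\eta(\sqrt t+m)$, where $m$ counts the uses of $k$ in the first $t$ steps. A step that uses $k$ raises $m$ by one and preserves the bound. Any other step preserves it because the last term of \eqref{eq:step} is at most $(2\Gamma\eta)^2$, and $(\sqrt{t-1}+m)^2+1\le(\sqrt t+m)^2$. Hence $\beta_{\phi,k}\le2\Gamma^2\eta(\sqrt T+N_k)$. Average over $k$, using \eqref{eq:count}.
\end{proof}

\subsection*{Smooth Losses}
\begin{proof}[Proof of Lemmas~\ref{lem:sgd}, 2) and~\ref{lem:sgda}, 2)]
A step that does not use $k$ satisfies $\Delta_{t+1}\le\rho\Delta_t$ for the following $\rho\ge1$. For SGDA, \eqref{eq:step} gives $\rho=(1+\alpha^2\eta^2)^{1/2}\le e^{\alpha^2\eta^2/2}$. For SGD we can take $\rho=1$, since the Jacobian $I-\eta\nabla^2\ell$ of the update is symmetric with spectrum in $[1-\eta\alpha,1]\subseteq[-1,1]$. (If $\ell$ is not twice differentiable, mollify it and pass to the limit.) Hence $\Delta_t\le2\Gamma\eta\rho^TN_k$ for all $t\le T+1$, and $\beta_{\phi,k}\le2\Gamma^2\eta\rho^TN_k$. Average over $k$, using \eqref{eq:count}.
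\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sgd} and~\ref{thm:sgda}]
Insert the bounds of Lemmas~\ref{lem:sgd} and~\ref{lem:sgda} into Lemma~\ref{lem:main}, 2). When both parts of a lemma apply, take the smaller bound as $\beta$.
\end{proof}

\section*{Proofs on Sub-exponential Stability}

\begin{proof}[Proof of Proposition~\ref{prop:subexp}]
In each part, let $\epsilon$ be the maximum that appears in the statement.

1) Let $\Omega=\{\phi:\beta_\phi\le\beta\}$, so that $\PP(\Omega^c)\le1/n$. By \eqref{eq:four}, the function $H=G\mathbf 1_\Omega/\epsilon$ has $\E_S[e^H]\le4$ for every $\phi$. Apply \eqref{eq:change} and use $G\le\epsilon H+M\mathbf 1_{\Omega^c}$. H\"older's inequality gives $M\QQ(\Omega^c)\le r(\QQ)$.

2) Since $\epsilon\ge4\sqrt{c_2M}$, we have
\[
\epsilon/16\ge\beta+\sqrt{c_2M}/4\ge c_1+c_2(\log n+M/\epsilon).
\]
Assumption~\ref{as:subexp} with $\delta'=e^{-M/\epsilon}/n$ therefore gives $\PP\{\beta_\phi>\epsilon/16\}\le e^{-M/\epsilon}$. Using $G\le M$ on this event and \eqref{eq:four} off it, we get $\E_\PP\E_S[e^{G/\epsilon}]\le1+4$. Apply \eqref{eq:change} with $H=G/\epsilon$.
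\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\mathcal D$ be uniform on $\mathcal Z=[2n]$. Put $m=\lceil n^{1/4}\rceil$ and $N=(2n^2)^m$, and let $d$ be the Hamming distance on $\mathcal Z^n$. A ball of radius $m$ has at most $N$ points, since each is reached from the center by $m$ choices of a position and a value. Greedy coloring, as in the Gilbert--Varshamov bound, gives a map $\chi:\mathcal Z^n\to[N]$ under which distinct samples of the same color are at distance more than $m$.

Let $\PP$ be uniform on $\Phi=[N^2]$. Models are vectors $\bw\in[0,1]^{2n}$, and $\ell(\bw;z,\tilde z)=w_z$. Define
\[
A(S;\phi)_z=\max\Big(\{0\}\cup\big\{1-d(S,C)/m:\ C\in\mathcal Z^n,\ \chi(C)=\phi,\ z\notin C\big\}\Big).
\]
This algorithm is uniformly stable with $\beta_\phi=1/m$ for $\phi\le N$, and with $\beta_\phi=0$ for $\phi>N$. Since $\PP\{\phi\le N\}=1/N$, Assumption~\ref{as:subexp} holds with $c_1=c_2=1/(m\log N)$.

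Given $S$, let $\QQ$ be the point mass at $\chi(S)$. Only $C=S$ can contribute a positive value to the maximum, so $A(S;\chi(S))_z=\mathbf 1[z\notin S]$. This model has empirical risk $0$ and risk at least $1/2$. On the other hand, $\KL=2\log N$ and $\log(1/\delta)\le\log N$. The expression in the proposition is therefore at most
\[
3\max\Big\{\frac{\log n+\log^2n}m,\ \frac{m\log(2n^2)}{\sqrt n}\Big\}\lesssim\frac{\log^2n}{n^{1/4}}.\qedhere
\]
\end{proof}

\end{document}
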